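# OPTIMAL RATES AND A COMPUTATIONAL BARRIER FOR ACTIVATION TIMES IN DYNAMIC NETWORKS

Claude

*Autonomous unpublished manuscript*

Neurons join a developing circuit at different times, and the earliest ones are natural candidates for starting its development. In the shape invariant dynamic stochastic block model of Zhang and Chen, an edge forms a random delay after the later of its two endpoints becomes active. An early node is therefore masked on nearly all of its edges. We determine how well this model can be estimated from one network on $p$ nodes. We assume independent edges, bounded delays with Sobolev intensities, connecting probabilities bounded away from zero, and a fixed number of large, separated clusters with overlapping activation times. Up to a global time shift, the minimax mean squared error for the activation times has order $(\log p)^2/p$. A polynomial-time estimator attains $(\log p/p)^{1/2}$. Under the planted clique conjecture, none has worst-case risk below $p^{-1/2-\varepsilon}$, even when clusters and intensities are known. The other parameters face no such barrier. Clusters can be recovered exactly in polynomial time. With at least two clusters, intensities of smoothness $s$ have minimax risk of order $(p\log p)^{-s}$ for $s<3/2$ and $p^{-4s/(2s+1)}$ for $s\ge 3/2$, also attained in polynomial time.

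*Key words and phrases.* Dynamic networks, minimax rates, planted clique, shape invariant models, stochastic block models.

## 1. Introduction

Recordings of the zebrafish spinal cord show isolated neurons assembling into a connected circuit within hours (Wan et al. (2019)). To describe such data, Zhang and Chen (2024) give each neuron a cluster and an unobserved *activation time*. Two neurons can connect once both are active, after a delay whose intensity depends on their clusters. The fitted activation times and intensities are then used to suggest which neurons initiate development. Zhang and Chen give identifiability conditions and an alternating algorithm, and they leave open the theory of jointly estimating time shifts and intensities.

Existing theory for block models does not answer this question. Gao, Lu and Zhou (2015), Pensky (2019) and Dufour and Olhede (2026) obtain rates for losses averaged over pairs of nodes, and the continuous-time model of Matias, Rebafka and Villers (2018) has no time shifts. Matrix losses are also the focus of work on permuted monotone and Monge matrices (Chatterjee and Mukherjee (2016), Hütter et al. (2020); see Carpentier and Verzelen (2025) for computational questions). Such losses barely register the earliest nodes, since moving the first $\sqrt p$ nodes earlier alters only about a fraction $1/p$ of the pairs.

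Shape invariant models offer a second point of comparison. Bigot and Gadat (2010) treat shifts with a known distribution. For $J$ curves with $n$ samples each and $J$ at most of order $n^{1/6}$, Bigot and Gendre (2013) estimate unknown shifts with risk $n^{-1}$ and the shape with risk $n^{-1}+(nJ)^{-2s/(2s+1)}$. There, every sample of a curve carries its shift. In a network, an edge carries the shift of only one endpoint, and we are not told which.

In this paper we find the minimax rates of the model, up to constant factors, for dense networks satisfying quantitative identifiability conditions. Our main finding concerns the activation times. Their minimax risk is of order $(\log p)^2/p$, whereas the best polynomial-time risk is $p^{-1/2+o(1)}$ under the planted clique conjecture. Thus the data can determine which nodes became active first while no efficient method can reliably extract their activation times. To our knowledge, no convergence rates were previously available for this model.

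We set up the model in Section 2, state the results in Section 3 and construct the estimators in Section 4. Section 5 discusses limitations. Complete proofs are in the Supplementary Material that follows it.

## 2. Dynamic stochastic block model

Each node $i\in[p]$ has a membership $z_i\in[K]$ and an activation time, or *time shift*, $v_i\in[0,1]$. Write $\mathcal C_q=\{i:z_i=q\}$, and let $\vee$ and $\wedge$ denote maximum and minimum. We observe the *connecting times*

$$t_{i,j}=t_{j,i}=(v_i\vee v_j)+X_{i,j},\qquad i<j. \tag{1}$$

The delays $X_{i,j}$ are independent. Each has subprobability density $f_{z_i,z_j}$ on $[0,1]$ and equals $\infty$, meaning no edge, with the remaining probability. The functions $f_{q,k}=f_{k,q}$ are the *connecting intensities*. This is the model of Zhang and Chen (2024), with the observation window scaled to $[0,2]$.

Let $F_{q,k}(t)=\int_{-\infty}^t f_{q,k}$, let $\rho_{q,k}=F_{q,k}(1)$, and let $\mu_{q,k}$ be the mean delay given that it is finite. Write $S^wf=f(\cdot-w)$ and $\mathcal Ff(\omega)=\int e^{\mathrm i\omega t}f(t)\,dt$.

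**ASSUMPTION 1.** For fixed, known constants $K\geq1$ and $\delta,s,R>0$:

(C1) For all $q,k$, we have $\rho_{q,k}\ge\delta$ and $(2\pi)^{-1}\int(1+\omega^2)^s|\mathcal Ff_{q,k}(\omega)|^2d\omega\le R^2$.

(C2) For all $q\ne q'$, there is a $k$ with $\inf_w\|F_{q,k}-S^wF_{q',k}\|_\infty\ge\delta$.

(C3) For some unknown $\tau$, every cluster has at least $\delta p$ nodes with $v_i\le\tau-\delta$ and at least $\delta p$ nodes with $v_i\ge\tau+\delta$.

Condition C1 makes the network dense and imposes Sobolev smoothness. Conditions C2 and C3 are quantitative forms of the distinctness and overlap conditions of Zhang and Chen. The time shifts are otherwise arbitrary.

Let $\Theta_p$ be the set of parameters $(\mathbf z,\mathbf v,\mathbf f)$ satisfying Assumption 1. For the lower bounds we assume that this set is not too small: $\delta\le1/(10K)$, and $R\ge R_0(s)$ for a sufficiently large $R_0(s)$.

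The time origin and the cluster labels are conventions, so we use the losses

$$L_v(\hat{\mathbf v},\mathbf v)=\min_{w}\frac1p\sum_i(\hat v_i-v_i-w)^2,\qquad L_f(\hat{\mathbf f},\mathbf f)=\inf_{w,\varsigma}\sum_{q,k}\|\hat f_{\varsigma(q),\varsigma(k)}-S^wf_{q,k}\|_2^2,$$

where $w\in\mathbb R$ and $\varsigma$ ranges over permutations of $[K]$.

Throughout, $p$ is sufficiently large, and the positive constants $c,C$ depend only on $(K,\delta,s,R)$. "With high probability" means with probability $1-O(p^{-5})$, uniformly over $\Theta_p$. A *polynomial-time estimator* is a randomized algorithm that reads the connecting times in binary and runs in time polynomial in $p$.

## 3. Optimal rates

The clusters are the easiest part of the parameter.

**PROPOSITION 1.** *Under Assumption 1, a polynomial-time estimator recovers the partition $\{\mathcal C_q\}$ exactly with high probability.*

A node preceded by $r$ others reveals its time shift on about $r$ edges. This suggests a risk of $p^{-1}\sum_r r^{-1}\asymp(\log p)/p$. The true risk is larger.

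**THEOREM 1.** *Under Assumption 1,*

$$\inf_{\hat{\mathbf v}}\sup_{\Theta_p}\mathbb E L_v(\hat{\mathbf v},\mathbf v)\asymp\frac{(\log p)^2}{p}.$$

*The scan estimator of Section 4 attains this rate. With high probability there is a $w$ such that, for every $2\le m\le p$, all but $2Km$ nodes satisfy*

$$|\hat v_i-v_i-w|\le C\beta_m,\qquad \beta_m=\sqrt{\log(ep/m)/m}. \tag{2}$$

The second logarithm is the cost of not knowing which nodes are early. We show that this cost can be incurred at order $\log p$ different scales at once.

The scan estimator searches over all subsets of a cluster. To show that such a cost is unavoidable, we use a standard hardness assumption (see Berthet and Rigollet (2013), Ma and Wu (2015)).

**ASSUMPTION 2** (Planted clique conjecture). Fix $\varepsilon\in(0,1/2)$. Consider testing the Erdős–Rényi graph $G(n,1/2)$ against the same graph with a clique planted on $\lceil n^{1/2-\varepsilon}\rceil$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities has a positive limit inferior.

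**THEOREM 2.** *Suppose that Assumption 1 holds.*

(a) *The sorting estimator of Section 4 runs in polynomial time and has $\sup_{\Theta_p}\mathbb EL_v\le C\sqrt{(\log p)/p}$. It satisfies (2) with $\beta_m$ replaced by $\sqrt{p\log p}/m$.*

(b) *Under Assumption 2, for every $\varepsilon>0$, every polynomial-time estimator has $\sup_{\Theta_p}\mathbb EL_v\ge p^{-1/2-\varepsilon}$ for all large $p$.*

The lower bounds in Theorems 1 and 2 hold even when $\mathbf z$ and $\mathbf f$ are known, with $\mathbf f$ infinitely differentiable and independent of $p$. They are caused by masking alone. Part (b) applies in particular to alternating algorithms with polynomially many iterations and restarts.

**REMARK 1.** The gap does not depend on tied activation times. Suppose that any two time shifts must differ by at least $1/(10p)$. Under Assumption 2, no polynomial-time estimator has maximal risk $O(p^{-3/4-\varepsilon})$ over this subclass, for any $\varepsilon>0$.

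For the intensities, unknown time shifts can have a statistical cost, but they have no computational one.

**THEOREM 3.** *Under Assumption 1 with $K\ge2$,*

$$\inf_{\hat{\mathbf f}}\sup_{\Theta_p}\mathbb EL_f(\hat{\mathbf f},\mathbf f)\asymp\begin{cases}(p\log p)^{-s},&0<s<3/2,\\ p^{-4s/(2s+1)},&s\ge3/2.\end{cases}$$

*The upper bound is attained in polynomial time and also holds for $K=1$.*

The second rate is that of ordinary density estimation from $p^2$ observations. Unknown activation times therefore leave the rate unchanged exactly when $s\ge3/2$.

## 4. Estimation procedure

The procedure has four steps. An estimate is set to zero if a quantity needed for it is undefined.

*Step 1: clusters.* We adapt the neighborhood smoothing of Zhang, Levina and Zhu (2017), estimating distances as in Issartel (2021). Aalipur and Qin (2026) use neighborhood smoothing for exact recovery in a model without time shifts.

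Let $N_{j,l}(t)=\mathbf 1(t_{j,l}\le t)$ and $N_{j,j}=0$, with inner products taken in $L^2[0,2]$. Fix a node $i$ and delete it. For distinct remaining nodes $j,l$, put

$$\hat G_{j,l}=p^{-1}\sum_{m\neq i}\langle N_{j,m},N_{l,m}\rangle .$$

Let $j^*\ne j$ minimize $\max_{l\ne j,j^*}|\hat G_{j,l}-\hat G_{j^*,l}|$, and set $\hat G_{j,j}=\hat G_{j,j^*}$. Let $B_j$ consist of the $b=\lceil p^{7/10}\rceil$ remaining nodes $j'\ne j$ with the smallest values of

$$\hat d_{j,j'}=\hat G_{j,j}+\hat G_{j',j'}-2\hat G_{j,j'}.$$

Put $\hat\Lambda_{i,j}=b^{-1}\sum_{j'\in B_j}N_{i,j'}$. After doing this for every $i$, place $i$ and $i'$ in the same cluster when

$$\frac1p\sum_{j\ne i,i'}\ \min_{w\in p^{-1}\mathbb Z\cap[-1,1]}\|\hat\Lambda_{i,j}-S^w\hat\Lambda_{i',j}\|_\infty\le\delta^2. \tag{3}$$

The remaining steps use these clusters.

*Step 2: a common clock.* Let $T_{i,j}=t_{i,j}$ if this time is finite, and $T_{i,j}=0$ otherwise. Declare each node a *pilot* independently with probability $1/2$. Rank the nonpilot nodes $i\in\mathcal C_q$ by the sum of $T_{i,j}$ over the pilots $j\in\mathcal C_q$.

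Let $\mathcal E_q$ and $\mathcal L_q$ be the $n_0=2\lfloor\delta p/6\rfloor$ lowest and highest ranked nodes, respectively. Let $\bar t_{q,k}$ be the average of the finite connecting times in $\mathcal L_q\times\mathcal E_k$, and set

$$\hat\gamma_q=\bar t_{q,q}-\bar t_{q,1}+\bar t_{1,q}-\bar t_{1,1}.$$

*Step 3: activation times.* Within a cluster $\mathcal C_q$ of size $n$, we estimate $u_i=v_i+\mu_{q,q}$. Put $Y_{i,j}=T_{i,j}/\hat\rho$, where $\hat\rho$ is the fraction of connected pairs in the cluster. The *scan estimator* $\hat{\mathbf u}$ minimizes, over $\mathbf x\in[0,2]^{\mathcal C_q}$,

$$Q(\mathbf x)=\max_{A\subset\mathcal C_q,\ |A|\ge2}\ \frac1{\beta_{|A|}}\binom{|A|}2^{-1}\Big|\sum_{\{i,j\}\subset A}(Y_{i,j}-x_i\vee x_j)\Big|.$$

The *sorting estimator* orders the row means $\bar Y_i=n^{-1}\sum_{j\in\mathcal C_q\setminus\{i\}}Y_{i,j}$ increasingly. To the node $i$ in position $r$ it assigns

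$$\hat u_i=\frac nr\bar Y_{(r)}-\sum_{l=r+1}^n\frac{n}{l(l-1)}\bar Y_{(l)}. \tag{4}$$

In both cases, $\hat v_i$ is $\hat u_i-\hat\gamma_q$ clipped to $[0,2]$.

*Step 4: intensities.* We align each late node and then deconvolve the alignment error. Split each $\mathcal E_k$ by node index into halves $\mathcal E_k'$ and $\mathcal E_k''$, and let $n_1=\lfloor\delta n_0/4\rfloor$. For $i\in\mathcal L_q$, let $\bar t_i$ average the first $n_1$ finite times from $i$ to $\mathcal E_q'$, taken in order of node index. Let $\hat\sigma_q^2$ be the empirical variance of these times at the first node of $\mathcal L_q$. Define

$$\hat\phi_{q,k}(\omega)=\frac2{n_0^2}\sum_{i\in\mathcal L_q,\ j\in\mathcal E_k'':\ t_{i,j}<\infty}e^{\mathrm i\omega(t_{i,j}-\bar t_i)}$$

and

$$\mathcal F\hat f_{q,k}(\omega)=\hat\phi_{q,k}(\omega)\exp\Big(\frac{\hat\sigma_q^2\omega^2}{2n_1}+\mathrm i\omega\hat\gamma_q\Big)\mathbf 1(|\omega|\le\Omega). \tag{5}$$

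Take $\Omega=p^{2/(2s+1)}$ if $s\ge3/2$, and $\Omega^2=(3-2s)n_1(\log p)/8$ otherwise. Finally, project $\hat f_{q,k}$ onto the $L^2$ ball of radius $R$.

Everything except the scan takes polynomial time. Rounding the data to multiples of $p^{-10}$ adds only negligible terms to the bounds below.

## 5. Discussion

In dense networks satisfying Assumption 1, clusters and intensities can be estimated optimally by efficient methods. Under the planted clique conjecture, activation times cannot, and the obstruction lies among the earliest nodes. Conclusions about which individual neurons start a circuit thus need more caution than conclusions about clusters.

Our rates are worst-case rates, and particular configurations may be much easier. We have not proved upper bounds for the least squares estimators of Zhang and Chen, and Step 4 uses the value of $s$. We also leave open sparse networks, growing $K$, the lower bound of Theorem 3 for $K=1$, and the best exponent in Remark 1.

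## SUPPLEMENTARY MATERIAL

Write $\zeta=\sqrt{(\log p)/p}$. Other notation introduced below is local to its section unless it is referred to explicitly.

The square root of each loss satisfies the triangle inequality. Suppose that a null parameter is at loss at least $\ell$ from every alternative, and that an estimator has maximal risk $\mathcal R$. Reject the null when the estimate is at loss at least $\ell/4$ from it. By Markov's inequality,

$$\text{the sum of the two error probabilities is at most }8\mathcal R/\ell. \tag{6}$$

### S1. Proof of Proposition 1

Let $\Lambda_{j,l}=S^{v_j\vee v_l}F_{z_j,z_l}$, which is the mean of $N_{j,l}$ for $j\ne l$. Since $\|f_{q,k}\|_2\le R$, each $F_{q,k}$ is $1/2$-Hölder with constant $R$. If $z_j=z_{j'}$, then

$$c|v_j\vee v_m-v_{j'}\vee v_m|\le\|\Lambda_{j,m}-\Lambda_{j',m}\|_2\le R|v_j-v_{j'}|. \tag{7}$$

The first inequality follows from $\int_0^2(S^wF_{q,k}-S^{w'}F_{q,k})=\rho_{q,k}(w'-w)$ for $w,w'\in[0,1]$.

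Delete node $i$. Define $G_{j,l}=p^{-1}\sum_{m\ne i}\langle\Lambda_{j,m},\Lambda_{l,m}\rangle$ and

$$d_{j,j'}=G_{j,j}+G_{j',j'}-2G_{j,j'}=p^{-1}\sum_{m\ne i}\|\Lambda_{j,m}-\Lambda_{j',m}\|_2^2.$$

Condition C2, the Hölder bound and $|\mathcal C_k|\ge2\delta p$ give $d_{j,j'}\ge c$ when $z_j\ne z_{j'}$. By Hoeffding's inequality, with high probability $\hat G_{j,l}=G_{j,l}+O(\zeta)$ for all $i$ and all $j\ne l$.

Call $j$ *regular* if two other remaining nodes of its cluster, its twins, have shifts within $p^{-1/2}$ of $v_j$. All but $O(\sqrt p)$ nodes are regular. For regular $j$, the minimum defining $j^*$ is $O(\zeta)$ by (7). Choose a twin $l\ne j^*$. Then successive terms of

$$\hat G_{j,j},\quad G_{j,j^*},\quad G_{l,j^*},\quad G_{l,j},\quad G_{j,j}$$

differ by $O(\zeta)$. Hence $\hat d_{j,j'}=d_{j,j'}+O(\zeta)$ for regular $j,j'$.

Let $\eta=p^{-1/5}$. Call a regular node $j$ *typical* if $2b$ other remaining nodes of its cluster have shifts within $\eta$ of $v_j$. All but $O(b/\eta)=o(p)$ nodes are typical. For typical $j$, at least $b$ of these nearby nodes are regular. Every regular $j'\in B_j$ therefore has $d_{j,j'}\le C\eta^2$, and so $z_{j'}=z_j$.

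Put $x=1/\log p$. No regular $j'\in B_j$ has $v_{j'}\ge v_j+x$. Otherwise, applying (7) to the $2b$ nodes $m$ near $j$ would give

$$d_{j,j'}\ge c(x-\eta)^2b/p\gg\eta^2.$$

Next let $D$ be the set of regular $j'\in B_j$ with $v_{j'}\le v_j-x$. Taking any $j'\in D$ and applying (7) to all $m\in D$ gives $c|D|x^2/p\le C\eta^2$. Thus $|D|=o(b)$.

Consequently, all but $o(b)$ members $j'$ of $B_j$ satisfy $\|\Lambda_{i,j'}-\Lambda_{i,j}\|_\infty\le R\sqrt x$. The set $B_j$ is independent of the edges at $i$. Apply Hoeffding's inequality on a time grid of mesh $1/p$, and use monotonicity and the Hölder bound between grid points. With high probability, $\|\hat\Lambda_{i,j}-\Lambda_{i,j}\|_\infty=o(1)$ uniformly over all $i$ and typical $j$.

The left side of (3) is then $o(1)$ if $z_i=z_{i'}$. Otherwise it is at least $2\delta^2-o(1)$, by Conditions C2 and C3. ∎

### S2. Upper bounds in Theorems 1 and 2

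Clipping and projection make the losses bounded, so events of probability $O(p^{-5})$ are negligible. By Proposition 1, it suffices to analyze Steps 2–4 run with the true partition.

*The common clock.* With high probability, each group of nodes in Condition C3 contains at least $\delta p/3$ pilots and $\delta p/3$ nonpilots. Condition on such a split. The ranking statistic divided by $p$ is, with high probability, uniformly within $O(\zeta)$ of its mean. This mean is a nondecreasing function of $v_i$, with slope at least $\delta^2/3$ on $[\tau-\delta,\infty)$.

Thus nodes with $v_i\geq\tau$ rank above all nodes with $v_i\le\tau-\delta$, and nodes with $v_i\le\tau$ rank below all nodes with $v_i\ge\tau+\delta$. It follows that

$$v_j<\tau<v_i\qquad\text{for all }j\in\mathcal E_k,\ i\in\mathcal L_q\text{ and }q,k\in[K]. \tag{8}$$

These sets are selected without using edges between nonpilots, so conditioning on them leaves the law of those edges unchanged. Let $\bar v_q$ be the mean shift in $\mathcal L_q$. Apply Hoeffding's inequality to the numerator and denominator of $\bar t_{q,k}$. With high probability, $\bar t_{q,k}=\mu_{q,k}+\bar v_q+O(\sqrt{\log p}/p)$, and hence

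$$\hat\gamma_q=\mu_{q,q}-\mu_{1,1}+O(\sqrt{\log p}/p). \tag{9}$$

Likewise $\hat\rho=\rho_{q,q}+O(\sqrt{\log p}/p)$. Within a cluster, therefore,

$$Y_{i,j}=u_i\vee u_j+\xi_{i,j}+O(\sqrt{\log p}/p), \tag{10}$$

where the $\xi_{i,j}=T_{i,j}/\rho_{q,q}-u_i\vee u_j$ are independent, centered and bounded by $2/\delta$.

*The scan estimator.* For $|A|=m$, the average of $\xi_{i,j}$ over pairs in $A$ exceeds $C_1\beta_m$ in absolute value with probability at most $2\exp\{-cC_1^2m\log(ep/m)\}$. There are at most $(ep/m)^m$ such sets, and $m\log(ep/m)\ge\log p$. Since $\beta_m\ge p^{-1/2}$, the remainder in (10) is negligible. For a large constant $C_2$, we obtain $Q(\hat{\mathbf u})\le Q(\mathbf u)\le C_2$ with high probability.

Suppose that $\hat u_i-u_i>2C_2\beta_m$ on a set $A$ of size $m\ge2$. Then every pair in $A$ satisfies

$$\hat u_i\vee\hat u_j-u_i\vee u_j>2C_2\beta_m,$$

which contradicts $Q(\hat{\mathbf u})+Q(\mathbf u)\le2C_2$. The same argument applies to negative errors. Together with (9), this proves (2) with $w=\mu_{1,1}$. Clipping cannot increase the error, because $v_i+\mu_{1,1}\in[0,2]$. Summing the ordered squared errors gives

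$$L_v\le\frac Cp\Big(1+\sum_{m\le p}\beta_m^2\Big)\le\frac{C(\log p)^2}{p}.$$

*The sorting estimator.* Let $M(x)=n^{-1}\sum_{j\in\mathcal C_q}(x\vee u_j)$. By (10), with high probability $\max_i|\bar Y_i-M(u_i)|\le C\zeta$. Since $M$ is nondecreasing, also $\max_r|\bar Y_{(r)}-M(u_{(r)})|\le C\zeta$. We have

$$M(u_{(n)})=u_{(n)},\qquad M(u_{(l)})-M(u_{(l-1)})=\frac{l-1}n\,(u_{(l)}-u_{(l-1)}).$$

Summation by parts shows that (4), with $M(u_{(l)})$ in place of $\bar Y_{(l)}$, equals $u_{(r)}$. The absolute values of its coefficients sum to at most $2n/r$. Thus the node $i$ in position $r$ has $|\hat u_i-u_{(r)}|\le Cp\zeta/r$.

Let $r'$ be the position of $i$ in the ordering of $\mathbf u$, with ties broken arbitrarily. Then $|M(u_{(r')})-M(u_{(r)})|\le C\zeta$. Between these two points, $M$ has slope at least $(r\wedge r')/n$. Hence

$$|\hat u_i-u_i|\le \frac{C\sqrt{p\log p}}{r\wedge r'}.$$

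At most $2m$ nodes per cluster have $r\wedge r'<m$. Together with (9), this proves the stated analogue of (2). Finally,

$$L_v\le \frac Cp\sum_{m\le p}\Big(1\wedge\frac{p\log p}{m^2}\Big)\le C\zeta.\qquad∎$$

### S3. Lower bounds in Theorems 1 and 2

Let $f_0$ be the probability density proportional to $\exp\{-1/x-1/(1-x)\}$ on $(0,1)$. Set $f_{q,q}=f_0/2$, and $f_{q,k}=f_0/4$ for $q\ne k$. Condition C2 holds because the total masses differ.

Put $n=\lfloor p/(2K)\rfloor$. Give every cluster $n$ nodes at time $1/4$ and at least $n$ nodes at time $3/4$, with no others. Let $H$ be the set of early nodes in cluster 1. For $\mathbf a\in[0,\bar a]^H$, define $\mathbf v^{\mathbf a}$ by moving each $i\in H$ to time $1/4-a_i$, where

$$x_p=\frac1{20\log p},\qquad \bar a=\frac{x_p^2}{20}.$$

All these parameters belong to $\Theta_p$. Only pairs inside $H$ depend on $\mathbf a$. For such a pair, $t_{i,j}-1/4$ has subprobability density $f_0(\cdot+a_i\wedge a_j)/2$.

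Let $P_a$ have density $f_0(\cdot+a)/2$ on $I=[x_p,1-x_p]$, with its remaining mass at $\infty$.

**LEMMA S1.** *For $0\le a\le\bar a$, the law $P_a$ is within $Cp^{-10}$ in total variation of the untruncated law. Moreover, $dP_a/dP_0\le2$ and $\chi^2(P_a\|P_0)\le C_3a^2$ for a constant $C_3$.*

*Proof.* The mass moved to $\infty$ is at most $Ce^{-1/(2x_p)}=Cp^{-10}$. For $x\in I$, differentiating $\log f_0$ gives

$$\Big|\log\frac{f_0(x+a)}{f_0(x)}\Big|\le\frac{2a}{\{x\wedge(1-x)\}^2}\le\frac1{10}.$$

The function $\{x\wedge(1-x)\}^{-4}$ is integrable against $f_0$. The atom at $\infty$ has mass at least $1/2$ and changes by $O(a)$. Both bounds follow. ∎

We may therefore use $P_{a_i\wedge a_j}$ for all pairs in $H$, at a total variation cost of $O(p^{-8})$.

*Proof of the lower bound in Theorem 1.* We use the second moment method, as Butucea and Ingster (2013) do for one submatrix, but we hide a whole nested family. Let $m=\lfloor p^{1/4}\rfloor$ and $c_0=1/(8C_3)$. Put

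$$\Delta_r=\bar a\wedge\sqrt{c_0(\log p)/r}\quad(r\le m),\qquad\Delta_r=0\quad(m<r\le n).$$

Let $\mathbf a$ and $\mathbf a'$ be independent uniform arrangements of these values on $H$. Let $\chi^2$ denote the divergence of the mixture over $\mathbf a$ from the law with $\mathbf a=\mathbf 0$. By Cauchy–Schwarz, $\int dP_a\,dP_{a'}/dP_0\le1+C_3aa'$. Hence

$$1+\chi^2\le\mathbb E\exp\Big\{C_3\sum_{i<j}(a_i\wedge a_j)(a_i'\wedge a_j')\Big\}.$$

Let $b_i=a_ia_i'$, and list the nonzero values as $b_{(1)}\ge\dots\ge b_{(J)}$. Among any $r$ nodes, at least one has both $a_i$ and $a_i'$ at most $\Delta_{\lceil r/2\rceil}$. Therefore $b_{(r)}\le2c_0(\log p)/r$, and

$$\sum_{i<j}(a_i\wedge a_j)(a_i'\wedge a_j')\le\sum_{i<j}b_i\wedge b_j=\sum_{r\le J}(r-1)b_{(r)}\le2c_0J\log p.$$

The variable $J$ is the overlap of two uniform $m$-subsets of $H$, so $\mathbb E\binom Jj\le(m^2/n)^j/j!$. It follows that

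$$1+\chi^2\le\mathbb E\,p^{J/4}\le\exp(p^{1/4}m^2/n)\to1.$$

Thus every test has total error at least $1-o(1)$. On the other hand, $\Delta_r^2=c_0(\log p)/r$ for $C(\log p)^5\le r\le m$. Hence

$$L_v(\mathbf v^{\mathbf a},\mathbf v^{\mathbf 0})\ge\frac{1-m/p}p\sum_r\Delta_r^2\ge\frac{c(\log p)^2}p.$$

Now apply (6). ∎

*Proof of Theorem 2(b).* The change of measure below follows the idea of the reductions of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). We may assume that $\varepsilon<1/2$. By Lemma S1, $2P_0-P_{\bar a}$ is a probability measure.

Given a graph on $H$, independently draw $t_{i,j}-1/4$ from $P_{\bar a}$ for each edge and from $2P_0-P_{\bar a}$ for each nonedge. Draw all other connecting times from their known laws. The densities involved are explicit and piecewise Lipschitz. Piecewise constant approximations allow sampling in polynomial time, with total variation error $O(p^{-10})$ per pair.

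If the graph is $G(n,1/2)$, the pairs in $H$ are independent with law $P_0$. If a clique $A$ is planted, the pairs inside $A$ have law $P_{\bar a}$ instead. Up to $o(1)$ in total variation, we have generated model (1) with $\mathbf a=\mathbf 0$ or $\mathbf a=\bar a\mathbf 1_A$, respectively. For $|A|=\lceil n^{1/2-\varepsilon/2}\rceil$, these parameters are separated by

$$\ell=\bar a^2\frac{|A|}p\Big(1-\frac{|A|}p\Big)\ge\frac{c\,p^{-1/2-\varepsilon/2}}{(\log p)^4}.$$

Suppose that a polynomial-time estimator has maximal risk below $p^{-1/2-\varepsilon}$ for infinitely many $p$. Pass to a subsequence on which $p$ is constant modulo $2K$, so that $n$ determines $p$. The test in (6) runs in polynomial time, and its total error tends to zero along this subsequence. This contradicts Assumption 2. ∎

*Proof of Remark 1.* Again let $\varepsilon<1/2$. Given $n$, take $p=\lceil n^{1/(1/2-\varepsilon)}\rceil$, and let $H=\{1,\dots,n\}$ be a subset of the early nodes of cluster 1. Subtract $i/(10p)$ from the shift of each $i\in H$, and add $j/(10p)$ to the shift of each $j\notin H$. For $\mathbf a\in\{0,\bar a\}^H$, the shifts are separated as required, because $\bar a\gg n/p$. Assumption 1 still holds.

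Pairs not contained in $H$ still have known laws. Since $\sqrt{f_0}$ is smooth, the perturbation changes the joint law inside $H$ by $O(n^2\cdot n^2/p^2)=o(1)$ in squared Hellinger distance. The same reduction therefore applies. Cliques of size $\lceil n^{1/2-\varepsilon}\rceil$ give $\ell\ge cp^{-3/4-\varepsilon+\varepsilon^2}/(\log p)^4$, which proves the claim. ∎

### S4. Upper bound in Theorem 3

Condition on the sets of Step 2, assumed to satisfy (8). With high probability, every $i\in\mathcal L_q$ has $n_1$ finite times to $\mathcal E_q'$. For the analysis, fill any shortage with independent draws from the same law. Then

$$\bar t_i=v_i+\mu_{q,q}+e_i,$$

where the $e_i$ are independent means of $n_1$ i.i.d. centered variables, bounded by 1 and with variance $\sigma_q^2$. They are independent of the edges to $\mathcal E_k''$. Also $\hat\sigma_q^2\le1$, and $\hat\sigma_q^2=\sigma_q^2+O(\zeta)$ with high probability.

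Write $\phi=\mathcal Ff_{q,k}$ and $\kappa(\omega)=\mathbb Ee^{-\mathrm i\omega e_i}$. Conditioning on the $e_i$ gives

$$\mathbb E\hat\phi_{q,k}(\omega)=\phi(\omega)e^{-\mathrm i\omega\mu_{q,q}}\kappa(\omega),\qquad\operatorname{Var}\hat\phi_{q,k}(\omega)\le\frac C{p^2}+\frac Cp|\phi(\omega)|^2\Big(1\wedge\frac{\omega^2}p\Big).$$

For $|\omega|\le\Omega\le\sqrt{p\log p}$, Taylor expansion gives $\kappa(\omega)=\exp\{-\sigma_q^2\omega^2/(2n_1)+O(|\omega|^3/p^2)\}$. Hence, with high probability,

$$\big|\kappa(\omega)e^{\hat\sigma_q^2\omega^2/(2n_1)}-1\big|^2\le\frac{C\zeta^2\omega^4}{p^2}\le\frac{C(\log p)^3}p\Big(1\wedge\frac{\omega^2}p\Big).$$

Let $s'=s\wedge1$. Condition C1 implies

$$\int|\phi|^2\Big(1\wedge\frac{\omega^2}p\Big)\le Cp^{-s'},\qquad\int_{|\omega|>\Omega}|\phi|^2\le C\Omega^{-2s},\qquad\|S^wf_{q,k}-f_{q,k}\|_2^2\le C|w|^{2s'}.$$

The factor $e^{\mathrm i\omega\hat\gamma_q}$ in (5) is a translation, whose error is controlled by (9) and the last inequality. Compare $\hat f_{q,k}$ with $S^{-\mu_{1,1}}f_{q,k}$. Projection does not increase their distance, so Plancherel's identity yields

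$$\mathbb EL_f\le Ce^{\Omega^2/n_1}\Big\{\frac\Omega{p^2}+\frac{(\log p)^3}{p^{1+s'}}\Big\}+C\Omega^{-2s}+C\Big(\frac{\log p}{p^2}\Big)^{s'}.$$

If $s\ge3/2$, then $\Omega^2\le p$ and the bound is $O(p^{-4s/(2s+1)})$. If $s<3/2$, then $e^{\Omega^2/n_1}=p^{(3-2s)/8}$. In that case every other term is polynomially smaller than $\Omega^{-2s}\asymp(p\log p)^{-s}$. ∎

### S5. Lower bound in Theorem 3

*The case $s\ge3/2$.* Use the parameter of Section S3 with $\mathbf a=\mathbf 0$, and vary only

$$f_{1,1}=f_0/2+c_1M^{-s-1/2}\sum_l\pm\psi_l.$$

Here $M\asymp p^{2/(2s+1)}$. The $\psi_l$ are order $M$ orthonormal wavelets of scale $1/M$ and regularity above $s$, with disjoint supports in $[1/4,3/4]$. For small $c_1$, these parameters lie in $\Theta_p$. Their pairwise Kullback–Leibler divergences are at most $Cc_1^2p^2M^{-2s}\le Cc_1^2M$.

Suppose that two members $\mathbf f,\mathbf f'$ have squared distance $L$ after a permutation and a shift $w$. An off-diagonal entry gives $\|f_0-S^wf_0\|_2\le4\sqrt L$, so $|w|\wedge1\le C\sqrt L$. Since $s\ge1$, this shift moves every entry by at most $C\sqrt L$. The sum of the diagonal entries is permutation invariant, so $\|f_{1,1}-f'_{1,1}\|_2^2\le CL$.

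The Varshamov–Gilbert bound now supplies $e^{cM}$ parameters separated by $cc_1^2M^{-2s}$ in $L_f$. Fano's inequality (Tsybakov (2009), Chapter 2) proves the claim.

*The case $s<3/2$.* As in lower bounds for deconvolution (Carroll and Hall (1988)), we hide a fast oscillation. The additional difficulty is that the maximum couples the unknown shifts.

Fix a smooth $\varphi\ge0$, supported in $[0,1/2]$, with $\int\varphi^2=1$. For a large constant $C_0$, put

$$g=\varphi^2*\varphi^2,\qquad\omega=C_0\sqrt{p\log p},\qquad h=2\pi/\omega,\qquad g_\theta(x)=g(x)\{1+(-1)^\theta\omega^{-s}\cos\omega x\}.$$

Under hypothesis $\theta\in\{0,1\}$, let $f_{1,1}=g_\theta/2$, let $f_{q,q}=g_0/2$ for $q\ge2$, and let $f_{q,k}=g/4$ for $q\ne k$. Conditions C1 and C2 hold. The array $\mathbf f^0$ is permutation invariant, so

$$L_f(\mathbf f^1,\mathbf f^0)\ge\tfrac14\inf_w\big(\|g_1-S^wg_0\|_2^2+\|g_0-S^wg_0\|_2^2\big)\ge\tfrac18\|g_1-g_0\|_2^2\ge c\,\omega^{-2s}. \tag{11}$$

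Take balanced clusters. In each cluster $q\ge2$, divide the nodes evenly between times 0 and 1. Tile $[1/4,3/4]$ by equal *windows* of length $b\asymp p^{-2/5}$, and assign the nodes of $\mathcal C_1$ evenly to them. For a window with left endpoint $x_0$, let $\Gamma(x)=b^{-1/2}\varphi((x-x_0)/b)$. Draw the shifts in $\mathcal C_1$ independently, using the window of each node, with

$$\mathbb P_\theta(v_i=x)\propto\Gamma(x)^2,\qquad x\in h(\mathbb Z+\theta/2).$$

Condition C3 holds for every realization. By (6) and (11), it remains to show that the two laws of the data are $o(1)$ apart in total variation.

*Step 1: removing the oscillation.* For $w\in h(\mathbb Z+\theta/2)$,

$$g_\theta(t-w)=g(t-w)(1+\omega^{-s}\cos\omega t).$$

Thus the edges meeting $\mathcal C_1$ can be generated using delay density $g$ and then deleted by a rule that does not involve $\theta$. The other edges carry no information.

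It therefore suffices to consider the following more informative data:

- $U_{i,l}=v_i+\xi_{i,l}$, for $i\in\mathcal C_1$ and $l\in[p]$;
- $W_{i,j}=(v_j-v_i)_++\xi'_{i,j}$, for $i<j$ in the same window.

All noise variables are independent with density $\varphi^2$. Within a window, $U_{i,j}+W_{i,j}$ has the required law. For any other informative pair the later endpoint $i$ is known, and we add fresh noise to $U_{i,j}$.

*Step 2: decoupling the nodes.* We use the information percolation idea of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020), and prove the version we need. Let $\theta$ be a fair coin. For data $Z$, put $\mathcal I(Z)=\operatorname{Var}\mathbb E(\theta\mid Z)$. The total variation distance between the two laws of $Z$ satisfies

$$\mathrm{TV}^2\le4\mathcal I(Z)\le\mathrm{TV}. \tag{12}$$

Fix a pair in one window, and write $D=v_j-v_i$ and $W=W_{i,j}$. We claim that, for any law of $D$ on $[-b,b]$ and any bounded $\psi$,

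$$\operatorname{Var}\mathbb E\{\psi(D)\mid W\}\le\eta\operatorname{Var}\psi(D),\qquad\eta=4b^2\|\varphi'\|_2^2. \tag{13}$$

To see this, center $\psi$, and let $r_D(t)=\varphi(t-D_+)$ and $\bar r=\mathbb Er_D$. At each $t$, Cauchy–Schwarz gives

$$(\mathbb E\psi r_D^2)^2=\{\mathbb E\psi(r_D-\bar r)(r_D+\bar r)\}^2\le4\,\mathbb E\{\psi^2(r_D-\bar r)^2\}\,\mathbb Er_D^2.$$

Divide by $\mathbb Er_D^2$, which is the density of $W$, and integrate. Since $\|r_D-\bar r\|_2\le b\|\varphi'\|_2$, this gives (13).

Let $Z$ denote all other observations. Given $D$, the variable $W$ is independent of $(\theta,Z)$. Applying (13) conditionally on $Z$, with $\psi=\mathbb E(\theta\mid Z,D)$, yields

$$\mathcal I(Z,W)\le(1-\eta)\mathcal I(Z)+\eta\,\mathcal I(Z,D).$$

Hence $\mathcal I$ does not decrease if we replace $W$ by an observation that independently reveals $D$ with probability $\eta$ and is blank otherwise. Make this replacement for each pair in turn. By (12), it suffices to show that the total variation distance in the resulting experiment tends to zero.

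The revealed pairs form a random graph independent of $\theta$, the shifts and the $U_{i,l}$. Each window has $O(pb)$ nodes. The expected number of seven-vertex trees in this graph is therefore

$$O\{p(pb\eta)^6\}=O(p^{-1/5}).$$

We may thus condition on a graph whose components have at most six nodes. Given $\theta$, the observations from different components are independent. It suffices to show that each component contributes $O(p^{-5})$ to the total variation distance.

*Step 3: one component.* Label its nodes $1,\dots,r$, where $r\le6$. We observe $y_i=v_i-v_1\in h\mathbb Z$ and the $rp$ variables $U_{i,l}$. Define

$$\Gamma_{\mathbf y}(x)=\prod_{i\le r}\Gamma(x+y_i),\qquad\Psi(x)=\Gamma_{\mathbf y}(x)\prod_{i,l}\varphi(U_{i,l}-y_i-x).$$

Let $\lambda$ be the product of $h^{r-1}$ times counting measure in $\mathbf y$ and Lebesgue measure in $\mathbf U$. With respect to $\lambda$, the density under $\theta$ is proportional to

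$$\nu_\theta=h\sum_{x\in h(\mathbb Z+\theta/2)}\Psi(x)^2=\sum_{k\in\mathbb Z}(-1)^{k\theta}\mathcal F(\Psi^2)(k\omega), \tag{14}$$

where the equality is Poisson summation. The normalizing constant is $\{h\sum_x\Gamma(x)^2\}^r$. It tends to one because $h/b\to0$.

Let $\mathcal H_a(\Psi)=(2\pi)^{-1}\int_{|u|\ge a}|\mathcal F\Psi(u)|^2du$. In the convolution formula for $\mathcal F(\Psi^2)(k\omega)$, one of the two frequencies has modulus at least $|k|\omega/2$. Therefore

$$|\mathcal F(\Psi^2)(k\omega)|\le2\|\Psi\|_2\,\mathcal H_{|k|\omega/2}(\Psi)^{1/2}. \tag{15}$$

Let $\Sigma$ be a sum of $rp$ independent variables with density $|\mathcal F\varphi|^2/(2\pi)$. These variables are symmetric and have all moments. Their characteristic function is $x\mapsto\int\varphi(t)\varphi(t+x)\,dt$. Expanding the square gives

$$\int|\mathcal F\Psi(u)|^2d\mathbf U=\mathbb E|\mathcal F\Gamma_{\mathbf y}(u+\Sigma)|^2,$$

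and consequently

$$\int\mathcal H_a(\Psi)\,d\mathbf U\le\mathbb P(|\Sigma|\ge a/2)\,\|\Gamma_{\mathbf y}\|_2^2+\mathcal H_{a/2}(\Gamma_{\mathbf y}).$$

Only $O((b/h)^{r-1})$ values of $\mathbf y$ have $\Gamma_{\mathbf y}\ne0$. For $0\le j\le50$, the $j$th derivative of $\Gamma_{\mathbf y}$ has squared norm at most $Cb^{1-r-2j}$. Hence

$$\int\|\Psi\|_2^2\,d\lambda\le C,\qquad\int\mathcal H_a(\Psi)\,d\lambda\le C\,\mathbb P(|\Sigma|\ge a/2)+C(ba)^{-100}. \tag{16}$$

The Fuk–Nagaev inequality (Nagaev (1979)) states that independent centered variables $\xi_l$ with finite fiftieth moments satisfy, for $x>0$,

$$\mathbb P\Big(\Big|\sum_l\xi_l\Big|\ge x\Big)\le Cx^{-50}\sum_l\mathbb E|\xi_l|^{50}+2\exp\Big(-\frac{cx^2}{\sum_l\mathbb E\xi_l^2}\Big).$$

Apply it to $\Sigma$, with $a=|k|\omega/2$ and $x=a/2$ for $k\ne0$. Note that $ba\ge c|k|p^{1/10}$. If $C_0$ is large, the second bound in (16) is at most $Ck^{-4}p^{-10}$. By (14), (15) and Cauchy–Schwarz,

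$$\int|\nu_0-\nu_1|\,d\lambda\le C\sum_{k\ne0}k^{-2}p^{-5}\le Cp^{-5}.$$

Normalizing changes this bound by at most a constant factor. Summing over at most $p$ components completes the proof. ∎
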